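# Nearly Instance-Optimal Hand Probing for Two and Three Classes, and a Polynomial Gap from Five Classes On

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukuda, Morimoto, Morishita and Tokuyama find the region that splits a data set with minimum entropy by *hand probing*, that is, by repeatedly maximizing a linear function of the class counts over a family of regions. They observed that very few probes are needed in practice. We ask how close an algorithm can come, on every single input, to the smallest number $C$ of probes that prove the answer correct. Ties between splittings are broken by a fixed rule.

For $n$ tuples and a fixed number $k\ge2$ of classes, we give a deterministic algorithm that makes $O(C^{\alpha}\log n)$ probes, where $\alpha=(\lfloor k/2\rfloor+1)/2$. It works for every family of regions and every concave splitting criterion. For two and three classes it is therefore within a factor $O(\log n)$ of the best possible on each input.

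For five or more classes no such guarantee exists, even for entropy. Every algorithm that is correct for all families, and sees them only through probes, needs $C^{3/2}/\mathrm{polylog}\,C$ probes on some inputs with $n=C^{O(1)}$. Thus our exponent is optimal for five classes. For general $k$ the exponent must be $\Omega(\sqrt k)$. All our bounds count probes, not running time.

## 1 Introduction

### Optimal Splittings

A decision tree is usually grown by choosing, at each node, the test whose splitting has the least entropy. Fukuda et al. [FMMT96] admit tests of the form "does the tuple lie in the region $R$?", where $R$ ranges over an exponentially large family, such as the connected x-monotone regions of a grid.

Their method maps each region to its vector of class counts. Since entropy is concave, an optimal region corresponds to a vertex of the convex hull of these vectors. The hull is not given explicitly, but a dynamic program can return its extreme point in any direction. One such call is a *probe* [DEY86].

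### Handling Easy Inputs

Reconstructing the hull takes at least one probe per vertex. Worst-case bounds for such parametric problems are usually obtained by counting vertices; see [MW26] for recent results. The experiments of [FMMT96] show that this count can be very pessimistic. For two classes, their guided branch-and-bound search found the optimum with 26 probes on a hull with 5151 vertices. They expected a logarithmic number of probes in practice for more classes as well, and left the analysis open.

Whether few probes can suffice depends on the input, because the answers to the probes must rule out every better splitting. Let $C$ be the least number of probes that do so. The question is then:

> Can one algorithm, knowing nothing about the input, always come close to $C$?

This is a question of instance optimality [ABC17], and related results are known in the plane. Daskalakis, Diakonikolas and Yannakakis [DDY16] determine the competitive ratio of the chord rule for approximating a convex curve. The closest work we know is by Har-Peled, Jones and Rahul [HJR21], who classify $n$ given points against an unknown convex body by separation queries. In the plane they come within a factor $O(\log^2 n)$ of a lower bound for the instance. In three dimensions their bound is in terms of the largest subset in convex position, which need not be a lower bound for the instance.

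### Main Results – Probes versus certificates

Let $k\ge2$ be fixed. We prove the following.

1. A deterministic algorithm finds the optimal splitting with $O(C^\alpha\log n)$ probes, where $\alpha=(\lfloor k/2\rfloor+1)/2$ (Theorem 3.1). For $k\le3$ this is $O(C\log n)$. For every fixed $k$, polylogarithmically many probes suffice on a class of inputs exactly when $C$ is polylogarithmic on that class.
2. For entropy and $k\ge5$, every always-correct probing algorithm needs $\Omega(C^{3/2}/\log^{5/2}C)$ probes on some inputs with $n=C^{O(1)}$. If $k\ge(2j+1)(j+2)$, it needs $C^{j/2}/\mathrm{polylog}\,C$ probes (Theorem 4.1). The hard families of regions are constructed for this purpose and are not geometric families.

We also show that the original two-class search is within a logarithmic factor of the best certificate that makes no use of integrality (Theorem 3.2). Finally, the first result holds for arbitrary objectives in a suitable sense, and at that generality the factor $\log n$ is necessary (Theorem 4.2).

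The exponent comes from incidence geometry. A probe is sure to be useful when many points that might be better are all cut off by many halfspaces that might be valid. We find such a configuration with a weighted form of an incidence bound of Chan and Har-Peled [CH23]. We combine it with centerpoint queries, as in the learning of halfspaces [MT94], and with Clarkson's reweighting [C93]. The lower bound hides a small certificate in an incidence structure that has no such configuration.

## 2 Probes and Certificates

Constants in asymptotic notation depend only on $k$.

### 2.1 Entropy of a splitting

Suppose that class $i$ has $n_i\ge1$ tuples. Put $\mathbf n=(n_1,\dots,n_k)$ and $n=\sum n_i$. The *stamp* of a region is the vector of its class counts. It lies in
$$U=\{0,\dots,n_1\}\times\dots\times\{0,\dots,n_k\}.$$
Let $P\subseteq U$ be the nonempty set of stamps of the family, and let $K=conv(P)$. The entropy of the splitting with stamp $x$ is the concave function
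$$E(x)=-\frac{f(x)+f(\mathbf n-x)}{n},\qquad f(x)=\sum_i x_i\ln\frac{x_i}{x_1+\dots+x_k}.$$

Order $U$ by increasing $E$, breaking ties lexicographically, and write $\prec$ for this order. The task is to find the first point $v^*$ of $U\cap K$.

For any concave criterion, $v^*$ is a vertex of $K$. Indeed, suppose that $x$ is a proper convex combination of some vertices. Either one of them has a smaller value than $x$, or they all have the same value as $x$ and one of them is lexicographically smaller. Hence $v^*$ is the stamp of an optimal region.

### 2.2 Certificates

An algorithm knows $U$ and $\prec$, but not $P$. A *probe* in direction $\theta$ returns a point $v(\theta)\in P$ maximizing $\theta\cdot v$, together with its region. Ties are again broken lexicographically. The probe *excludes* a point $x$ if $\theta\cdot x>\theta\cdot v(\theta)$.

A *certificate* is a set of directions that together exclude every $x\in U$ with $x\prec v^*$. Let $C=C(P)$ be the least size of a nonempty certificate. For example, suppose that $k=2$ and some region contains exactly the tuples of the second class. Then nothing precedes its stamp, and $C=1$ however many vertices $K$ has.

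Call a direction *generic* if it gives distinct values to distinct points of $U$. A small perturbation turns any direction into a generic one that has the same answer for every $P$. In lower bounds we therefore assume that all probes are generic.

An algorithm is *always correct* if it returns $v^*$ with probability one for every $P$. Every nonempty subset of $U$ is the stamp set of some family, as one sees by placing each tuple in a pixel of its own.

**Lemma 2.1** *The probes of an always-correct algorithm form a certificate. In particular, there are at least $C$ of them.*

**Proof:** Suppose that some $x\prec v^*$ is not excluded. The input $P\cup\{x\}$ gives the same answers to all the probes, but has a different optimum. Also, at least one probe is always needed. ▮

Conversely, for a concave criterion, some always-correct algorithm uses only $C+1$ probes on $P$. It tries a smallest certificate for $P$ and a direction exposing $v^*$, and reconstructs the hull if the answers are not the expected ones. Thus $C$ is, up to one probe, the cost of an algorithm tailored to the input.

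### 2.3 Candidate halfspaces

Make one arbitrary probe, and translate the coordinates so that the returned point is the origin. We say that a vector $y$ *cuts* a point $x$, or that the two are *incident*, if $y\cdot x\ge1$.

Every subset of $U$ that is cut out by an open halfspace avoiding the origin has the form $\{x\in U:y\cdot x\ge1\}$. There are $O(|U|^k)$ such subsets. Choose one vector $y$ for each, including the empty set. Call these vectors *candidates*, and denote their set by $Y$.

During a run, a point of $U$ is *live* if no probe has excluded it. A candidate is *refuted* if it cuts a point returned by some probe. We use two immediate facts.

* **(F1)** There are $C$ candidates, possibly repeated, that cut no point of $P$ and together cut every $x\prec v^*$. They are never refuted.
* **(F2)** If $x\in U$ is outside the convex hull of the returned points, then some unrefuted candidate cuts $x$.

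## 3 Optimization of Splittings

Put $d=\lfloor k/2\rfloor$, so that $\alpha=(d+1)/2$. All measures in this section have finite support.

### 3.1 Choosing a Useful Probe

For a probability measure $\nu$ on $\mathbb R^k$, the *$\nu$-depth* of $x$ is the measure of the vectors incident with $x$.

We use Matoušek's shallow cutting theorem [M92]. For $m$ hyperplanes in $\mathbb R^k$ and $1\le r\le m$, the points that have $O(m/r)$ hyperplanes below them can be covered by $O(r^d)$ possibly unbounded simplices, each crossed by at most $m/r$ hyperplanes.

**Lemma 3.1** *Let $0<\lambda\le2$. A finite set of points of $\nu$-depth at most $\lambda$ can be partitioned into $O(\lambda^{-d})$ parts with the following property. For each part, the vectors incident with some but not all of its points have measure at most $\lambda/4$.*

**Proof:** Approximate the weights by multiplicities. Enlarge all vectors slightly, and then perturb the configuration into general position without changing any incidence.

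Write $x=(x',x_k)$ and $y=(y',y_k)$. If $x_k>0$, then $y$ cuts $x$ exactly when the point $(x'/x_k,-1/x_k)$ lies above the hyperplane $\xi_k=-y_k-y'\cdot\xi'$. Apply the theorem with $r=8/\lambda$. The points with $x_k<0$ are treated in the same way after reflecting the last coordinate. ▮

The next lemma is a weighted form of a bound in [CH23]. We include a proof.

**Lemma 3.2** *Let $\mu$ and $\nu$ be probability measures such that every point in the support of $\mu$ has $\nu$-depth at least $\varepsilon>0$. There are sets $A$ and $B$ with $\mu(A),\nu(B)=\Omega(\varepsilon^\alpha)$ such that every $y\in B$ cuts every $x\in A$.*

**Proof:** We have $\sum_{j\ge0}2^{-j/2}<4$. So for some $j\ge0$ and $\lambda=2^j\varepsilon\le1$, the points with depth in $[\lambda,2\lambda)$ have $\mu$-measure at least $2^{-j/2}/4$. We keep only these points.

Suppose that $d=1$. Apply Lemma 3.1 with parameter $2\lambda$, and let $A$ be the heaviest part. Then $\mu(A)=\Omega(2^{-j/2}\lambda)=\Omega(\varepsilon)$. The vectors that cut all of $A$ have measure at least $\lambda-\lambda/2\ge\varepsilon/2$.

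Now suppose that $d\ge2$. Apply Lemma 3.1 with parameter $2\sqrt\lambda$. Let $A_0$ be the heaviest part, and let $B_0$ consist of the vectors that cut some point of $A_0$. Then
$$\mu(A_0)=\Omega(2^{-j/2}\lambda^{d/2}),\qquad \lambda\le\nu(B_0)\le2\lambda+\tfrac12\sqrt\lambda\le3\sqrt\lambda .$$
Let $\mu'$ and $\nu'$ be the measures conditioned on $A_0$ and $B_0$, and put $\gamma=\lambda/\nu(B_0)\ge\sqrt\lambda/3$. Counting incidences shows that the $\mu'$-depth of a $\nu'$-random vector has mean at least $\gamma$.

For $i\ge0$, let $m_i$ be the $\nu'$-measure of the vectors with $\mu'$-depth in $[2^{i-1}\gamma,2^i\gamma)$. Depths below $\gamma/2$ contribute at most $\gamma/2$ to the mean, so $\sum_i2^im_i\ge1/2$. Hence $m_i\ge2^{-3i/2}/8$ for some $i$.

Incidence is symmetric, so we may apply Lemma 3.1 to these vectors, with the measure $\mu'$ and the parameter $2^i\gamma\le2$. Since $d\ge2$, the heaviest part $B$ satisfies
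$$\nu'(B)=\Omega\big(2^{-3i/2}(2^i\gamma)^d\big)=\Omega(\gamma^d).$$
The set $A$ of points of $A_0$ that are cut by all of $B$ has $\mu'(A)\ge2^{i-1}\gamma-2^{i-2}\gamma\ge\gamma/4$. Therefore
$$\mu(A)=\Omega(2^{-j/2}\lambda^{(d+1)/2}),\qquad \nu(B)=\Omega(\lambda\gamma^{d-1})=\Omega(\lambda^{(d+1)/2}).$$
Both quantities are $\Omega(\varepsilon^\alpha)$. ▮

Recall that every weighted finite set $B\subset\mathbb R^k$ has a *centerpoint*. This is a point of $conv(B)$ such that each closed halfspace containing it holds at least a $1/(k+1)$ fraction of the weight.

**Lemma 3.3** *Suppose that every candidate in a weighted set $B$ cuts every point of a nonempty set $A$. A probe at a centerpoint of $B$ either excludes all of $A$, or refutes at least a $1/(k+1)$ fraction of the weight of $B$.*

**Proof:** Let $\bar y$ be the centerpoint and let $v=v(\bar y)$. By convexity, $\bar y\cdot x\ge1$ for all $x\in A$. If $\bar y\cdot v<1$, then all of $A$ is excluded. Otherwise the halfspace $\{y:y\cdot v\ge1\}$ contains $\bar y$, and every candidate in it is refuted. ▮

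### 3.2 Weighted Search

A certificate need only cut the points that precede $v^*$, and we do not know which points these are. We therefore keep a separate weighting of the candidates for every guess $h$ of $v^*$. One potential function will measure progress for all guesses together.

The procedure SEARCH$(c)$ takes a positive integer $c$. It maintains a set $H$ of guesses, initially $U$. Each $h\in H$ has weights $w_h(y)$ for $y\in Y$, initially $1$. A refuted candidate always has its weights set to $0$. Put
$$W_h=\sum_y w_h(y),\qquad L_h=\#\{\text{live }x\prec h\},\qquad T=\sum_{h\in H}W_hL_h .$$
The procedure repeats the following steps.

1. Apply these two rules until neither applies, giving priority to the first.
   * If $W_h<1$, remove $h$ from $H$.
   * If $h\in H$, and the candidates cutting some live $x\prec h$ have total $w_h$-weight less than $W_h/(4c)$, double their $w_h$-weights. Then multiply all of $w_h$ by $2^{-1/c}$.
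2. If $T=0$, stop.
3. Make the probe described in the proof of Lemma 3.4.

**Lemma 3.4** *The probes can be chosen so that SEARCH$(c)$ stops after $O(c^\alpha\log|U|)$ of them.*

**Proof:** A reweighting multiplies $W_h$ by at most $(1+1/(4c))2^{-1/c}<1$. So Step 1 terminates and does not increase $T$. After Step 1, either $T=0$ or $T\ge1$.

In the latter case, define probability measures on the guesses, the live points and the candidates by
$$p(h)=\frac{W_hL_h}{T},\qquad \mu(x)=\frac1T\sum_{h\in H,\ x\prec h}W_h,\qquad \nu(y)=\frac1T\sum_{h\in H}L_h\,w_h(y).$$
Thus $\mu$ draws $h$ from $p$ and then a uniform live point preceding $h$. Likewise, $\nu$ draws $h$ from $p$ and then a candidate from $w_h/W_h$.

Let $h_0$ be a median of $p$ in the order $\prec$, and let $X_0$ be the set of live points preceding $h_0$. The guesses $h\preceq h_0$ show that $\mu(X_0)\ge1/2$. For each guess $h\succeq h_0$ and each $x\in X_0$, Step 1 ensures that a $1/(4c)$ fraction of $w_h$ cuts $x$. Hence every point of $X_0$ has $\nu$-depth at least $1/(8c)$.

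Apply Lemma 3.2 to $\nu$ and to $\mu$ conditioned on $X_0$. We obtain $A$ and $B$ with $\mu(A),\nu(B)=\Omega(c^{-\alpha})$. Probe at a centerpoint of $B$, weighted by $\nu$.

Excluding $A$ lowers $T$ by at least $\mu(A)T$. Refuting a set $B'$ lowers it by at least $\nu(B')T$. By Lemma 3.3, the probe therefore multiplies $T$ by at most $1-\Omega(c^{-\alpha})$. Initially $T\le|U|^2|Y|=O(|U|^{k+2})$, and the bound follows. ▮

**Lemma 3.5** *If $c\ge C$, then no live point precedes $v^*$ when SEARCH$(c)$ stops.*

**Proof:** Take the candidates of (F1), with repetitions, as a list $y_1,\dots,y_c$. Consider the product $\prod_i w_{v^*}(y_i)$, which is initially $1$. No $y_i$ is ever refuted.

A reweighting for the guess $v^*$ is caused by a point $x\prec v^*$, so it doubles at least one factor. The subsequent scaling divides the product by $2$. Hence the product never falls below $1$, and so $W_{v^*}\ge1$ throughout. It follows that $v^*$ stays in $H$, and $T=0$ implies $L_{v^*}=0$. ▮

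After SEARCH$(c)$ we *verify* the first live point $x$. While $x$ is live and is cut by some unrefuted candidate, we probe at a centerpoint of all such candidates, equally weighted. By Lemma 3.3 this takes $O(\log|Y|)$ probes.

If $x$ is still live at the end, then by (F2) it lies in the hull of the returned points. All earlier points are excluded, so $x=v^*$. This conclusion is valid for any $c$. If $v^*$ is a vertex of $K$, it is itself a returned point, and we have its region.

Combining Lemmas 3.4 and 3.5 gives our main upper bound.

**Theorem 3.1** *Fix $k\ge2$. For every concave criterion and every family of regions, a deterministic algorithm finds $v^*$ and its region with*
$$O\big(C^{(\lfloor k/2\rfloor+1)/2}\log n\big)$$
*probes, without knowing $C$. For $k=2,3$, this is within a factor $O(\log n)$ of the cost of any always-correct algorithm on the same input.*

**Proof:** For $c=1,2,4,\dots$, run SEARCH$(c)$ and verify, until a verification succeeds. Points of $K$ are never excluded, so by Lemma 3.5 this happens at the latest for the first $c\ge C$. The costs form a geometric series, and $\log|U|=O(\log n)$. The last claim follows from Lemma 2.1. ▮

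### 3.3 Guided Branch-and-Bound Search

The preceding algorithm handles all of $Y$ explicitly, which is expensive. For two classes, the practical search of [FMMT96] satisfies a similar bound against a larger certificate.

That search maintains intervals of the upper and lower chains of $K$. An interval has endpoints $l$ and $r$, whose known tangent lines meet at an *apex* $Q$. Its key is $E(Q)$. We take the key to be $-\infty$ if the tangents are parallel or $Q$ is outside the box $conv(U)$.

The search selects the interval of least key, provided that this key is below the best entropy found. It probes parallel to the chord $lr$, and splits the interval if a new vertex appears.

Let $C_{\mathbb R}$ be the least number of directions that exclude every *real* point $x\in conv(U)\setminus K$ with $E(x)\le E(v^*)$.

**Theorem 3.2** *For $k=2$, the guided search finds a minimum-entropy region with at most $(C_{\mathbb R}+4)(\log_2n+2)+5$ probes.*

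**Proof:** Four probes find the leftmost and rightmost vertices and process the two chains. These chains have depth $0$.

A triangle $lQr$ at depth $1$ has area at most $n^2/2$. If the new tangent lies at a fraction $\lambda$ of the height of a triangle, its children together have $\lambda(1-\lambda)\le1/4$ times its area. A triangle of area less than $1/2$ contains no lattice point off its chord, and so has no children. Thus the depth is at most $\log_2n+2$.

Suppose that a selected apex $Q$ lies in the box. We claim that $E(Q)\le E(v^*)$. This is clear if the optimal value has been found. Otherwise an optimal vertex lies in a pending triangle, whose key is at most $E(v^*)$ by concavity.

If moreover $Q\in K$, then the probe returns $Q$ and finds the optimal value for the first time. This happens at most once. Every other selected apex is excluded by one of the $C_{\mathbb R}$ directions, or by one of the four coordinate directions.

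A direction $\theta$ that excludes $Q$ satisfies $\theta\cdot(Q-l)>0$ and $\theta\cdot(Q-r)>0$. Hence it lies strictly between the outer normals of the two tangents. These open cones are disjoint for intervals of the same depth. Each direction therefore accounts for at most one probe per depth. ▮

## 4 Lower Bounds

### 4.1 Hiding a Certificate

Fix $s\ge2$ with $D=s(s+3)/2\le k$, and fix $t\ge2$. Constants may now also depend on $t$. Let
$$\Gamma=\{0,\dots,R_1\}\times\dots\times\{0,\dots,R_s\},\qquad R=\max_i R_i,$$
where $R$ is large. Let $X\subseteq\Gamma\setminus\{0\}$. Let $F$ be a family of hyperplanes, each given by an equation $\ell(g)=a\cdot g-b=0$ with integer coefficients of size $O(R^2)$ and $b\ne0$. We assume the following.

1. Every nonzero point of $\Gamma$ lies on at least $\Delta$ members of $F$.
2. Every member contains at most $r$ points of $X$.
3. Any $t$ points of $X$ lie on at most $t$ common members.
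4. The number $\rho=\ln(10|\Gamma|)/\Delta$ is at most $1/(2t)$.

Declare each member *secret* independently with probability $\rho$. Call the outcome *good* if the secret members cover $\Gamma\setminus\{0\}$ and number at most $10\rho|F|$. By the union bound and Markov's inequality, this has probability at least $0.8$.

We use the quadratic lifting, which also turns point-line incidences into halfspace problems in [E96]:
$$V(g)=\big(g,\ (g_ig_j)_{i\le j}\big)\in\mathbb R^D .$$
For a polynomial $q$ of degree at most two, let $q[\cdot]$ be the affine function on $\mathbb R^D$ with $q[V(g)]=q(g)$. Write a point of $\mathbb R^D$ as $M=(z,Z)$, with $Z$ a symmetric matrix, and put $\Sigma=Z-zz^{\mathsf T}$.

For a $t$-element set $S\subseteq X$, let $m_S$ be the average of $V(g)$ over $g\in S$. Then $S$ lies on $\ell$ exactly when $\ell^2[m_S]=0$. Otherwise $\ell^2[m_S]\ge1/t$. Define
$$P_0=\{0\}\cup\{m_S:\ S\text{ lies on no secret member}\}.$$
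Every point of $P_0$ satisfies the following inequalities.

* **(a)** $0\le z_i\le R_i$ and $0\le Z_{ij}\le R^2$.
* **(b)** $\big((e\cdot g-c)(e\cdot g-c-1)\big)[M]\ge0$, for each $e$ of the form $e_i$ or $e_i\pm e_j$ with $i<j$, and each integer $c\in[-R,2R]$. Here the $e_i$ are the unit vectors.
* **(c)** $\ell^2[M]\ge1/t$ for every secret $\ell$.

Let $\mathcal Q$ be the polytope they define. For a good outcome there are $O(R+\rho|F|)$ inequalities.

**Lemma 4.1** *There is $\kappa=\Theta(R^{-7})$ such that, for every good outcome, $\operatorname{tr}\Sigma\ge\kappa|M|$ for all $M\in\mathcal Q$.*

**Proof:** Let $\delta_e$ be the distance from $e\cdot z$ to the nearest integer. Inequality (b) with $c=\lfloor e\cdot z\rfloor$ gives
$$e^{\mathsf T}\Sigma e\ge\delta_e(1-\delta_e)\ge\delta_e/2 .$$
Put $\tau=\operatorname{tr}\Sigma$. The choices $e=e_i$ give $0\le\Sigma_{ii}\le\tau$. They also show that each coordinate of $z$ is within $2\tau$ of that of a nearest point $g\in\Gamma$. The choices $e=e_i\pm e_j$ give $|\Sigma_{ij}|\le\tau$. Hence $|M-V(g)|=O(R\tau)$.

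If $g=0$, we are done. Otherwise some secret $\ell$ contains $g$. The function $\ell^2[\cdot]$ has Lipschitz constant $O(R^4)$, vanishes at $V(g)$, and is at least $1/t$ at $M$. Thus $\tau=\Omega(R^{-5})$, while $|M|=O(R^2)$ by (a). ▮

Put $\zeta=\kappa/(2\sqrt s)$ and
$$\phi(M)=\operatorname{tr}Z-|z|^2-\zeta\sum_i z_i .$$
We have $\phi(0)=0$. For a good outcome, Lemma 4.1 gives
$$\phi(M)\ge\zeta|M|\quad(M\in\mathcal Q),\qquad\qquad\phi(V(g))\le-\zeta\quad(g\in X).\tag{1}$$
So under the objective $\phi$, the origin is optimal and has a small certificate, although every lifted point of $X$ would be better.

### 4.2 Embedding into the Entropy Function

**Lemma 4.2** *There are $n=R^{O(1)}$, equal class sizes $n/k$, and an injective affine map $\iota:\mathbb R^D\to\mathbb R^k$ with the following properties. The map does not depend on the secrets, and it sends $0$, all $V(g)$ with $g\in X$, and all $m_S$ into $U$. For every good outcome,*
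$$E(\iota(M))>E(\iota(0))\quad(M\in\mathcal Q\setminus\{0\}),\qquad E(\iota(V(g)))<E(\iota(0))\quad(g\in X).$$

**Proof:** Let $p=(1/k,\dots,1/k)$. By homogeneity, $E(n\xi)=\mathcal E(\xi)$, where $\mathcal E(\xi)=-f(\xi)-f(p-\xi)$. Fix a rational interior point $\xi^0$ that is not parallel to $p$.

The gradient of $\mathcal E$ at $\xi^0$ is nonzero, since the two sides of that splitting have different class proportions. The Hessian form of $f$ at $\xi$ is
$$u\mapsto\sum_i\frac{u_i^2}{\xi_i}-\frac{(\sum_iu_i)^2}{\sum_i\xi_i}.$$
It is nonnegative and vanishes only for $u$ parallel to $\xi$. Hence the Hessian $\mathcal H$ of $\mathcal E$ at $\xi^0$ is negative definite.

Choose a basis $b_0,\dots,b_{k-1}$ such that:

* $\nabla\mathcal E(\xi^0)\cdot b_0=1$;
* $\nabla\mathcal E(\xi^0)\cdot b_i=0$ for $i\ge1$;
* $b_1,\dots,b_s$ are orthonormal for the form $-\mathcal H/2$.

On $\mathbb R^D$, replace the coordinate $Z_{11}$ by $w=\operatorname{tr}Z-\zeta\sum z_i$. Call the other entries of $Z$ on or above the diagonal $Z'_1,\dots,Z'_{D-s-1}$. For small $\eta>0$, define
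$$L_\eta M=\eta\sum_{i=1}^s z_ib_i+\eta^2wb_0+\eta^3\sum_jZ'_jb_{s+j}.$$
For $|M|=O(R^2)$, Taylor's theorem gives
$$\mathcal E(\xi^0+L_\eta M)-\mathcal E(\xi^0)=\eta^2\phi(M)+O(\eta^3R^4|M|).\tag{2}$$

Take $\eta$ to be a sufficiently small constant times $\zeta/R^6$. Take $n=\Theta(\eta^{-4})$ such that $np$ and $n\xi^0$ are integral. Round the entries of $L_\eta$ to multiples of $t/n$, obtaining $L$.

The singular values of $L_\eta$ are $\Omega(\eta^3)$, so $L$ is still injective. Rounding changes the left side of (2) by $O(\eta^4|M|)$, so (2) also holds for $L$.

Put $\iota(M)=n(\xi^0+LM)$. This point is in the interior of the box when $|M|=O(R^2)$, and it is integral when $tM$ is integral. The error in (2) is at most a small constant times $\eta^2\zeta|M|/R^2$. Both inequalities now follow from (1). ▮

Our random input is $P=\iota(P_0)$.

**Lemma 4.3** *For every always-correct algorithm there is a good outcome for which $C(P)=O(R+\rho|F|)$ and the expected number of probes is $\Omega(|X|/(1+\rho r))$.*

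**Proof:** Transport inequalities (a)–(c) by $\iota$, and add $2(k-D)$ inequalities defining the image of $\iota$. Probes in these directions exclude everything outside $\iota(\mathcal Q)$. By Lemma 4.2, for a good outcome they form a certificate, and $v^*=\iota(0)$. This proves the bound on $C(P)$. By Lemmas 2.1 and 4.2, the algorithm must then exclude $\iota(V(g))$ for every $g\in X$.

We reveal the secrets only as needed. To answer a probe, go through $\iota(0)$ and the points $\iota(m_S)$ in decreasing order of value in its direction. At $\iota(m_S)$, reveal the status of every member containing $S$. Stop at the first point that belongs to $P$.

A point not already known to be absent requires at most $t$ new members to be revealed. It is present with conditional probability at least $1-t\rho\ge1/2$. So a probe reveals at most $2t$ members in expectation, and each is secret with probability $\rho$. By Markov's inequality, with probability at least $0.9$ the first $q$ probes reveal at most $20t\rho q$ secret members.

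Suppose that one probe excludes $\iota(V(g))$ for all $g$ in a $t$-element set $S\subseteq X$. Then it also excludes their average $\iota(m_S)$. That point was passed over in answering the probe, so $S$ lies on a revealed secret member.

Consequently, each probe excludes fewer than $t$ points of $X$ that lie on no revealed secret member. With probability at least $0.9$, the first $q$ probes thus exclude at most $tq(1+20\rho r)$ points of $X$.

If this number is less than $|X|$, then with probability at least $0.7$ the outcome is good and the algorithm needs more than $q$ probes. Averaging over the outcomes completes the proof. ▮

### 4.3 Five or More Classes

**Theorem 4.1** *Let the criterion be entropy. For every always-correct probing algorithm, deterministic or randomized, and every sufficiently large $m$, the following hold.*

1. *If $k\ge5$, there is an input with $n=m^{O(1)}$ and $C=O(m^2\log m)$ on which the expected number of probes is $\Omega(m^3/\log m)$.*
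2. *If $j\ge1$ and $k\ge(2j+1)(j+2)$, there is such an input on which the expected number of probes is $\Omega(m^j/\log m)$.*

**Proof:** For the first claim we use a version of Elekes's grid [E02]. Take $s=t=2$, so that $D=5$, and let
$$\Gamma=\{0,\dots,m\}\times\{0,\dots,m^2\},\qquad X=\Gamma\setminus\{0\}.$$
Let $F$ consist of the lines $ig_1+g_2=b$ with $1\le i\le m$ and $1\le b\le2m^2$. The assumptions of Section 4.1 hold with $R=m^2$, $\Delta=m$, $r=m+1$ and $\rho=O((\log m)/m)$. Since $|F|=2m^3$, Lemma 4.3 gives the claim.

For the second claim we use a grid subset with few points on any flat, an idea from [BK03]. Take $s=2j+1$, so that $D=(2j+1)(j+2)$, and put $t=s(j+1)+1$. Keep each point of $\{1,\dots,m\}^s$ independently with probability $m^{-j-1}$.

At most $m^{s(j+1)}$ flats of dimension at most $j$ are spanned by grid points. Each contains at most $m^j$ grid points, and so keeps $t$ of them with probability at most $m^{-t}$. Hence there is a set $X$ of size at least $m^j/2$ with fewer than $t$ points on every $j$-dimensional flat.

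Let $\Gamma=\{0,\dots,m\}^s$. Let $F$ consist of the equations $a\cdot g=b$ with $a\in X$ and $1\le b\le sm^2$, counting distinct pairs $(a,b)$ as distinct members. We may take $\Delta=r=|X|$.

Any $t$ points of $X$ span a flat of dimension at least $j+1$. The normals of the members containing them therefore lie in a subspace of dimension at most $j$. There are fewer than $t$ such normals, and each determines $b$. This verifies assumption 3.

Finally, $\rho|F|=O(m^2\log m)$ and $\rho r=O(\log m)$. Lemma 4.3 applies. ▮

For $k=5$, Theorems 3.1 and 4.1 both have exponent $3/2$. For every $k\ge5$, the ratio of the number of probes to $C$ must be $n^{\Omega(1)}$ on some inputs.

### 4.4 The Logarithmic Factor

The search in Section 3.2 finds the first point of $U\cap K$ under any order $\prec$. At this generality its logarithmic factor is needed. The proof adapts the usual bisection argument for convex minimization [NY83].

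**Theorem 4.2** *For $k=2$ and arbitrarily large $n$, there is an order on $U$, not claimed to come from a concave criterion, such that every always-correct algorithm needs $\Omega(\log n)$ expected probes on some input with $C=1$.*

**Proof:** Let $I_0=[0,1]$. For $1\le j\le J$, let $I_j=[a_j,b_j]$ be the second or the fourth fifth of $I_{j-1}$, chosen at random. Let $P$ consist of $(0,-1)$ and the pairs
$$5^{-j}(1,-b_j),\qquad5^{-j}(-1,a_j)\qquad(0\le j\le J).$$
Put $(0,0)$ first in the order and $(0,-1)$ second. Scaling by $25^J$ and translating places all points in a box with $n=O(25^J)$.

A direction with nonpositive second coordinate does not exclude $(0,0)$, and its answer does not depend on the random choices. In direction $(\sigma,1)$, the $j$-th pair has value $5^{-j}\max(\sigma-b_j,a_j-\sigma)$. Thus $(0,0)$ is excluded exactly when $\sigma$ is interior to $I_J$, and $C=1$.

If $\sigma\notin I_j$ and $j<J$, then pair $j+1$ has value at least $5^{-j-1}(\operatorname{dist}(\sigma,I_j)+5^{-j-1})$. This exceeds the value of every later pair, so $I_0,\dots,I_{j+1}$ determine the answer.

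Reveal the intervals only as needed. Each new interval contains $\sigma$ with probability at most $1/2$, so a probe reveals at most three new intervals in expectation. All $J$ must be revealed before $(0,0)$ is excluded. The expected number of probes is therefore at least $J/3$. ▮

## 5 Generalizations

Sections 2.3, 3.1 and 3.2 use only the finiteness of $U$. Hence they prove the following.

**Theorem 5.1** *Fix $k\ge2$. Let $U\subset\mathbb R^k$ be a known finite ordered set with $|U|\ge2$, and let $P\subseteq U$ be nonempty and accessible by probes. The first point of $U\cap conv(P)$ can be found deterministically with $O(C^\alpha\log|U|)$ probes, where $C$ is the certificate size relative to $U$.*

For example, consider minimizing a concave function of $k$ known additive costs over a family of subsets of $N$ elements. Take $U$ to be the set of all subset sums. Then $O(C^\alpha N)$ linear optimizations over the family suffice, whatever the sizes of the costs. This includes splitting by interclass variance in regression trees, for which $k=2$.

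## 6 Concluding Remarks

We have compared the number of probes needed to find an optimal splitting with the number needed to prove it optimal. For two and three classes they differ by at most a logarithmic factor. For every fixed number of classes they are polynomially related, up to that factor. From five classes on, a polynomial loss is unavoidable even for entropy.

Several questions remain open. For four classes the best exponent lies between $1$ and $3/2$. For large $k$ it lies between $\Omega(\sqrt k)$ and $(\lfloor k/2\rfloor+1)/2$, and any improvement of Lemma 3.2 would improve the upper bound. We do not know whether the factor $\log n$ is needed for entropy itself, or whether Theorem 4.1 holds for geometric families such as x-monotone regions.

Finally, our general algorithm stores $n^{O(k^2)}$ weights. An implementation whose other work is comparable to its probing cost would be needed for practical use with three or more classes.

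## References

[ABC17] P. Afshani, J. Barbay, and T. M. Chan, Instance-Optimal Geometric Algorithms. *Journal of the ACM* 64, 2017.

[BK03] P. Brass and C. Knauer, On Counting Point-Hyperplane Incidences. *Computational Geometry* 25, 2003.

[C93] K. L. Clarkson, Algorithms for Polytope Covering and Approximation. *Proc. 3rd Workshop on Algorithms and Data Structures*, 1993.

[CH23] T. M. Chan and S. Har-Peled, On the Number of Incidences When Avoiding an Induced Biclique in Geometric Settings. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[DDY16] C. Daskalakis, I. Diakonikolas, and M. Yannakakis, How Good Is the Chord Algorithm? *SIAM Journal on Computing* 45, 2016.

[DEY86] D. Dobkin, H. Edelsbrunner, and C. Yap, Probing Convex Polytopes. *Proc. 18th ACM Symposium on Theory of Computing*, 1986.

[E96] J. Erickson, New Lower Bounds for Hopcroft's Problem. *Discrete & Computational Geometry* 16, 1996.

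[E02] G. Elekes, Sums versus Products in Number Theory, Algebra and Erdős Geometry. In *Paul Erdős and His Mathematics II*, 2002.

[FMMT96] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama, Constructing Efficient Decision Trees by Using Optimized Numeric Association Rules. *Proc. 22nd VLDB Conference*, 1996.

[HJR21] S. Har-Peled, M. Jones, and S. Rahul, Active-Learning a Convex Body in Low Dimensions. *Algorithmica* 83, 2021.

[M92] J. Matoušek, Reporting Points in Halfspaces. *Computational Geometry* 2, 1992.

[MT94] W. Maass and G. Turán, How Fast Can a Threshold Gate Learn? In *Computational Learning Theory and Natural Learning Systems*, Vol. 1, MIT Press, 1994.

[MW26] C. Michini and Y. Wang, Polyhedral Structures for Parametric Linear Programs. arXiv:2612.23316, 2026.

[NY83] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
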